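\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks, citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rcov}{\mathrm{Rcov}}
\newcommand{\Rcorr}{\mathrm{Rcorr}}
\newcommand{\asto}{\overset{a.s.}{\longrightarrow}}
\providecommand{\keywords}[1]{{\small\textbf{Keywords:} #1}}

\title{A short proof of strong consistency for the sample Riemannian covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

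\maketitle

\begin{abstract}
Covariances of manifold-valued data are computed in a tangent space whose base point is usually estimated from the same data.
A theorem of Abuqrais and Pigoli states that their sample Riemannian covariance is nevertheless strongly consistent.
In this paper, we give a short and self-contained proof of that theorem.
We express the effect of moving the base point through the exponential map and one fixed chart, so that no prior knowledge is needed of how the logarithm or the injectivity radius varies.
A single mean value estimate then shows both that the estimator is eventually defined and that it is close to an ordinary sample cross-covariance.
The same argument covers complete manifolds and ergodic samples, and gives a rate of convergence for independent samples.
\end{abstract}

\keywords{Geometric statistics, Riemannian covariance, Strong consistency, Exponential map, Plug-in estimation.}

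\section{Introduction}

Directions, rotations and shapes are examples of data that lie on a manifold and have no natural linear structure.
A mean for such data goes back to \cite{frechet1948}, and \cite{pennec2006} described the spread around it by sending the data to the tangent space at the mean with the logarithm map.
To measure the dependence between two random variables $X$ and $Y$, \cite{ap2024} introduced the cross-covariance matrix of $\log_pX$ and $\log_pY$ at a base point $p$, and called its trace the Riemannian covariance.
In practice, $p$ is replaced by an estimate $p_N$.
Their main result, Theorem 4.3, says that the resulting estimator is strongly consistent on a compact manifold, provided that $p_N\to p$ almost surely and the data lie in a ball about $p$ of radius smaller than the injectivity radius $\inj(p)$.

The difficulty is that every term of the estimator changes with $p_N$.
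One has to show that $\log_qx$ exists for $q$ near $p$ and is close to $\log_px$, uniformly in the observation $x$.
The original proof treats the matrix entry by entry, using one lemma on Fr\'echet functions and another, Lemma 4.2, on the convergence of $\log_{p_N}X$.
The latter takes for granted that the logarithm is continuous in its base point, and that the ball of radius $\inj(p)-d(p,p_N)$ about $p_N$ is a geodesic ball.
It is stated for one observation and then applied to all observations at once, which requires a further uniformity argument.

There is a standard way to supply these steps.
The theory of cut points and conjugate points shows that the injectivity radius is continuous (\citealp[Chapter 10]{lee2018}).
One deduces that the set of pairs $(q,x)$ with $d(q,x)<\inj(q)$ is open and that $\log_qx$ is jointly smooth on it (see \citealp[Section 10.2]{boumal2023}).
One then concludes by uniform continuity, or by the uniform law of large numbers of \cite{jennrich1969}.
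This route is brief only because its geometric part is quoted.
Recent consistency results for related estimators are stated under additional geometric hypotheses.
\citet[Theorem 3.17]{soto2026} treat a cross-covariance defined by parallel transport.
They work in a geodesically convex set, and include the joint regularity of the transported logarithm among their conditions.
\citet[Theorem 4.6]{ap2026} treat an autoregressive coefficient under two-sided curvature bounds.
The theorem considered here is not confined to convex sets: on the unit sphere, it allows any radius smaller than $\pi$.

Our purpose is to prove the theorem in full, including its geometric part, without any of this theory.
The proof rests on the identity
\begin{equation}\label{eq:idea}
\log_px-\log_qx=\log_p(\exp_qv)-v,\qquad v=\log_qx.
\end{equation}
Regard the right-hand side as a function of two free variables $q$ and $v$.
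It involves only the exponential map and the fixed chart $\log_p$, so it is smooth, and it vanishes when $q=p$.
It is therefore small, together with its derivative in $v$, when $q$ is near $p$.
The bound on the derivative shows that $\log_q$ exists on the data, and the bound on the function gives the required uniformity.
The only probabilistic input is the ordinary strong law at the fixed point $p$.

The ingredients have earlier sources.
The comparison of the estimator at $p_N$ with the estimator at $p$ is taken from \cite{ap2024}.
In a radially parallel frame, $\log_p\circ\exp_q$ is the double exponential of \cite{gavrilov2007} read in normal coordinates, and its inverse is the neighbouring logarithm of \cite{pennec2019}; see also \cite{guigui2020}.
These authors use the two maps for Taylor expansions at small vectors.
That a $C^1$-small perturbation of the identity is an embedding is a classical observation, familiar from the proofs of the inverse function theorem and of the stability of embeddings (\citealp[Chapter 2]{hirsch1976}).
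The local Lipschitz dependence of the logarithm on its base point is also known.
Our contribution is the direct passage from \eqref{eq:idea} to the consistency theorem.

Section~\ref{sec:background} lists the textbook facts that we use, and Section~\ref{sec:covariance} recalls the Riemannian covariance and its estimator.
Section~\ref{sec:consistency} contains the proof and its immediate consequences.
We close in Section~\ref{sec:conclusions} with some comments on the scope of the argument.

\section{An overview of the geometric and probabilistic tools}\label{sec:background}

This section fixes the notation. The geometric facts can be found in Chapters 2, 5 and 6 of \cite{lee2018}.

\subsection{Riemannian manifolds}

Throughout, $M$ is a complete and connected Riemannian manifold of dimension $n\geq1$, with distance $d$.
Every compact and connected Riemannian manifold is of this kind.
The exponential map is smooth on $TM$ and satisfies $d(q,\exp_qv)\leq\norm{v}$.
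By the Hopf--Rinow theorem, closed balls are compact and any two points are joined by a minimising geodesic.
In particular, $\exp_q$ maps the ball $\{\norm{v}<s\}$ onto $\mathcal B_q(s)=\{x\mid d(q,x)<s\}$.

The injectivity radius $\inj(q)$ is the supremum of those $s$ for which this map is a diffeomorphism, that is, injective with everywhere invertible differential.
For a fixed $q$, the inverse is a smooth map $\log_q\colon\mathcal B_q(\inj(q))\to T_qM$, and $\norm{\log_qx}=d(q,x)$.

We fix a point $p\in M$ and a smooth orthonormal frame on an open neighbourhood $U$ of $p$, obtained for instance by applying the Gram--Schmidt process to a coordinate frame.
The frame identifies $T_qM$ isometrically with $\RR^n$ for each $q\in U$, and $(q,v)\mapsto\exp_qv$ becomes a smooth map from $U\times\RR^n$ to $M$.
For matrices, $\norm{\cdot}$ is the operator norm, so that $\norm{ab^T}=\norm{a}\norm{b}$ for $a,b\in\RR^n$.

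\subsection{Random variables on Riemannian manifolds}

By an $M$-valued random variable we mean a Borel measurable map from a probability space to $M$.
We do not assume that it has a density.
If $d(p,X)\leq r<\inj(p)$ almost surely, then $\log_pX$ is a bounded random vector in $\RR^n$, and so all its moments exist.
We use the strong law of large numbers in its simplest form: the averages of bounded, independent and identically distributed (i.i.d.) random vectors converge almost surely to their expectation.

\section{Riemannian covariance and its estimator}\label{sec:covariance}

The definitions in this section are due to \cite{ap2024}.

\subsection{Riemannian covariance and correlation}

\begin{definition}
Let $X$ and $Y$ lie almost surely within distance $r<\inj(p)$ of $p$.
Their Riemannian cross-covariance matrix and Riemannian covariance at $p$ are
\begin{align*}
\Sigma_p(X,Y)&=E\left[(\log_pX)(\log_pY)^T\right]-E[\log_pX]\,E[\log_pY]^T,\\
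\Rcov_p(X,Y)&=\tr\Sigma_p(X,Y).
\end{align*}
Dividing them by $\sqrt{\Rcov_p(X,X)\Rcov_p(Y,Y)}$, when this is nonzero, gives the cross-correlation matrix $\mathcal R_p(X,Y)$ and the Riemannian correlation $\Rcorr_p(X,Y)$.
\end{definition}

\subsection{Estimation from a paired sample}

Given observations $(X_1,Y_1),\ldots,(X_N,Y_N)$ and a point $q\in U$ at which all their logarithms are defined, put
\begin{equation}\label{eq:estimator}
\begin{split}
\widehat\Sigma_q(X,Y)={}&\frac1N\sum_{k=1}^N(\log_qX_k)(\log_qY_k)^T\\
&-\left(\frac1N\sum_{k=1}^N\log_qX_k\right)\left(\frac1N\sum_{k=1}^N\log_qY_k\right)^T.
\end{split}
\end{equation}
The estimators $\widehat{\Rcov}_q$, $\widehat{\mathcal R}_q$ and $\widehat{\Rcorr}_q$ are formed from $\widehat\Sigma_q$ in the same way as their population versions.

The traces are the same in every orthonormal basis.
Convergence of the matrices at points $p_N\to p$, on the other hand, presupposes that the bases at $p_N$ converge to the basis at $p$.
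Our fixed frame loses no generality here.
Any other convergent choice of bases replaces $\widehat\Sigma_{p_N}$ and $\Sigma_p$ by $G_N\widehat\Sigma_{p_N}G_N^T$ and $G\Sigma_pG^T$, with change-of-basis matrices $G_N\to G$, and this preserves convergence.

\section{Consistency results}\label{sec:consistency}

We begin with a deterministic lemma, which contains all the geometry of the proof.

\begin{lemma}\label{lem:log}
Let $0<r<\inj(p)$.
There are $\delta,C>0$ such that, whenever $d(p,q)\leq\delta$ and $d(p,x)\leq r$, we have $q\in U$, $d(q,x)<\inj(q)$ and
\begin{equation*}
\norm{\log_qx-\log_px}\leq C\,d(p,q).
\end{equation*}
\end{lemma}

\begin{proof}
Choose $s$ and $\delta>0$ such that $r+\delta<s<\inj(p)-\delta$ and the ball $A=\{q\mid d(p,q)\leq\delta\}$ lies in $U$.
Let $B=\{v\in\RR^n\mid\norm{v}\leq s\}$.
For $(q,v)\in A\times B$ we have $d(p,\exp_qv)\leq\delta+s<\inj(p)$, so
\begin{equation*}
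H_q(v)=\log_p(\exp_qv)-v
\end{equation*}
is a smooth function of $(q,v)$ on a neighbourhood of the compact set $A\times B$.
Both $H_q$ and its derivative $DH_q$ in $v$ vanish when $q=p$.
The mean value inequality along a minimising geodesic from $p$ to $q$, which stays in $A$, therefore gives a constant $C$ with
\begin{equation}\label{eq:small}
\norm{H_q(v)}+\norm{DH_q(v)}\leq C\,d(p,q),\qquad(q,v)\in A\times B.
\end{equation}
Decrease $\delta$ so that $C\delta\leq1/2$, and let $d(p,q)\leq\delta$.
Then $\norm{DH_q}\leq1/2$ on the convex set $B$, so $H_q$ is $\frac12$-Lipschitz there.
Hence $\log_p\circ\exp_q=\mathrm{id}+H_q$ is injective on $B$ and has invertible differential.
The same must be true of $\exp_q$, and so $\inj(q)\geq s$.

Finally, if $d(p,x)\leq r$, then $d(q,x)\leq r+\delta<s$, so $v=\log_qx$ is defined and lies in $B$.
For this $v$ we have $H_q(v)=\log_px-\log_qx$, and \eqref{eq:small} gives the bound.
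\end{proof}

We can now prove Theorem 4.3 of \cite{ap2024}.
Their statement is the special case in which $M$ is compact, $X$ and $Y$ have densities compactly supported in $\mathcal B_p(r)$, and $p_N$ is a function of the first $N$ pairs.

\begin{theorem}\label{thm:main}
Let $M$ be a complete and connected Riemannian manifold, $p\in M$ and $0<r<\inj(p)$.
Let $(X_k,Y_k)$, $k\geq1$, be i.i.d.\ copies of a pair $(X,Y)$ with $d(p,X)\leq r$ and $d(p,Y)\leq r$ almost surely, and let $p_N$ be any random points with $p_N\to p$ almost surely.
Then, almost surely, $\widehat\Sigma_{p_N}(X,Y)$ is defined for all large $N$, and
\begin{equation*}
\widehat\Sigma_{p_N}(X,Y)\longrightarrow\Sigma_p(X,Y),\qquad
\widehat{\Rcov}_{p_N}(X,Y)\longrightarrow\Rcov_p(X,Y).
\end{equation*}
\end{theorem}

\begin{proof}
We work on the event of probability one on which $p_N\to p$ and all the observations are within distance $r$ of $p$.
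Take $\delta$ and $C$ from Lemma~\ref{lem:log}, and let $N$ be large enough that $d(p,p_N)\leq\delta$.
Then all the logarithms at $p_N$ are defined.
At both $p$ and $p_N$, the logarithms and their averages have norm at most $r+\delta$, and passing from $p$ to $p_N$ moves each of them by at most $C\,d(p,p_N)$.
Applying $a'b'^T-ab^T=(a'-a)b'^T+a(b'-b)^T$ to each product in \eqref{eq:estimator}, we obtain
\begin{equation}\label{eq:plugin}
\norm{\widehat\Sigma_{p_N}(X,Y)-\widehat\Sigma_p(X,Y)}\leq4(r+\delta)\,C\,d(p,p_N)\longrightarrow0.
\end{equation}
At the fixed point $p$, the three averages in \eqref{eq:estimator} have bounded i.i.d.\ terms, so $\widehat\Sigma_p(X,Y)\to\Sigma_p(X,Y)$ almost surely by the strong law.
This proves the first limit, and taking traces gives the second.
\end{proof}

The consistency of the sample correlation, which is Corollary 4.4 of \cite{ap2024}, follows as it does there.

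\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that neither $X$ nor $Y$ is almost surely constant, as is the case when they have densities.
Then $\widehat{\mathcal R}_{p_N}(X,Y)\asto\mathcal R_p(X,Y)$ and $\widehat{\Rcorr}_{p_N}(X,Y)\asto\Rcorr_p(X,Y)$.
\end{corollary}

\begin{proof}
Since $\log_p$ is injective, $\Rcov_p(X,X)=E\norm{\log_pX-E[\log_pX]}^2$ is positive, and likewise for $Y$.
Apply the theorem to $(X,Y)$, $(X,X)$ and $(Y,Y)$, and take quotients.
\end{proof}

The bound \eqref{eq:plugin} makes no use of independence, and its constant does not depend on $N$.
Other limit theorems at the fixed point $p$ therefore transfer in the same way.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, almost surely,
\begin{equation*}
\norm{\widehat\Sigma_{p_N}(X,Y)-\Sigma_p(X,Y)}=O\left(d(p,p_N)+\sqrt{\frac{\log\log N}{N}}\right).
\end{equation*}
Moreover, Theorem~\ref{thm:main} itself remains true if the copies $(X_k,Y_k)$ of $(X,Y)$ form a stationary ergodic sequence instead of an independent one.
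\end{proposition}

\begin{proof}
By the law of the iterated logarithm, averages of bounded i.i.d.\ variables differ from their expectation by $O(\sqrt{(\log\log N)/N})$ almost surely.
By Birkhoff's theorem, averages of a bounded stationary ergodic sequence converge almost surely to their expectation.
Both results can be found in \cite{durrett2019}.
Apply them, respectively, to the entries of the three averages in $\widehat\Sigma_p(X,Y)$, and add \eqref{eq:plugin}.
\end{proof}

\section{Conclusions and future directions}\label{sec:conclusions}

We have derived the strong consistency of the sample Riemannian covariance from one mean value estimate and the strong law for bounded variables.
Reading the moving exponential map in a fixed normal chart removes the need for the continuity of the injectivity radius and for the joint regularity of the logarithm.
Neither curvature comparison nor a uniform law of large numbers takes their place, and the whole range $r<\inj(p)$ is covered.

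The constants $\delta$ and $C$ come from compactness and are not explicit.
This is harmless for consistency, but finite-sample guarantees would require quantitative bounds in \eqref{eq:small}.
The sphere and $SO(3)$, where $H_q$ can be written in closed form, are natural cases in which to compute them.

\end{document}
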